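# A SHORT CONSTRUCTION OF INWARD POINTING TRAJECTORIES, WITH APPLICATIONS TO NORMALITY AND THE LAVRENTIEFF PHENOMENON

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frankowska and Tonon proved that, along an absolutely continuous trajectory satisfying their inward pointing condition, the linearized control system has a solution that stays, after the initial time, in the interior of the Clarke tangent cones to the state constraint. Its initial value may be zero or any interior tangent vector. We give a short proof of this theorem and of its time reversed version, for an arbitrary closed state constraint. The proof adds up local solutions on overlapping intervals and needs no estimates of the linear flow. We then recover normality of the maximum principle under end point qualifications and, for a free final point and a Tonelli type Lagrangian, a criterion for Lipschitz continuity of extremals.

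## 1. Introduction

Our setting is the control system

$$x'(t)=f(t,x(t),u(t)),\quad u(t)\in U(t)\quad\text{for a.e. }t\in[0,1],\tag{1.1}$$

with the constraints

$$x([0,1])\subset K,\qquad (x(0),x(1))\in K_1.\tag{1.2}$$

The sets $K\subset\mathbb R^n$ and $K_1\subset\mathbb R^n\times\mathbb R^n$ are closed. The map $U$ is measurable, with nonempty closed values in a complete separable metric space $\mathcal Z$. The function $f:[0,1]\times\mathbb R^n\times\mathcal Z\to\mathbb R^n$ is $\mathcal L\times\mathcal B$-measurable in $(t,u)$ and locally Lipschitz in $x$. We call $(x,u)$ a *viable pair* if $x$ is absolutely continuous, $u$ is measurable and (1.1), (1.2) hold. Given real valued functions $\varphi$ and $L$, the Bolza problem is

$$\inf\Big\{\varphi(x(0),x(1))+\int_0^1L(t,x(t),u(t))\,dt\ \Big|\ (x,u)\text{ is viable}\Big\}.\tag{1.3}$$

The maximum principle for (1.3) is called normal when the multiplier of the cost is nonzero. One way to establish normality at a pair $(\bar x,\bar u)$ is to find an *inward pointing trajectory*, that is, a solution of

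$$w'(t)\in A(t)w(t)+\mathcal T(t)\ \text{ a.e.},\qquad w(t)\in\operatorname{Int}C_K(\bar x(t))\ \text{ for all }t\in(0,1].$$

Here $A$ is an integrable matrix valued map, $C_K$ is the Clarke tangent cone, and $\mathcal T(t)$ is the closed convex cone generated by $f(t,\bar x(t),U(t))-\bar x'(t)$.

Cernea and Frankowska [4] and Bettiol and Frankowska [2] used such linear systems for Lipschitz $\bar x$. Frankowska [8] treated absolutely continuous $\bar x$, as is necessary if one wants to deduce Lipschitz regularity from normality. Frankowska and Tonon [10] extended her construction to nonsmooth sets $K$, under a condition imposed only at times when $\bar x'$ does not point strictly inward. Their existence result [10, Theorems 4.1 and 4.2] underlies their theorems on normality and on the Lavrentieff phenomenon.

Other criteria for normality are due to Rampazzo and Vinter [12], Fontes and Lopes [7], Fontes and Frankowska [6], Bettiol, Khalil and Vinter [3], and Khalil and Lopes [11]. For the existence result itself, in this generality, we know of no proof other than that of [10].

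That proof takes six lemmas. It cuts time into consecutive pieces and restarts the construction on each of them. The cases depend on whether $\bar x$ starts on the boundary, on how soon it returns there, and on whether the current value of $w$ is zero. Each case is settled by estimates against limiting normals, which must first be compared with gradients of the oriented distance.

Two observations remove these steps.

1. The cones $\operatorname{Int}C_K(\bar x(t))$ are convex and have an open graph. A compact set of inward vectors therefore stays inward under the linear flow for a short time, and so do integrals of such vectors. This gives a local solution starting from zero.
2. Solutions can be added. If $w$ is inward up to time $c$, we add a large multiple of a local solution started slightly *before* $c$. Up to $c$ the added term does no harm, and from $c$ on it dominates $w$. No restart is needed, and the initial value of $w$ plays no role in this step.

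Several ingredients come from [10]: the use of a large control acting at the non-inward times, the fact that these times have positive measure before each contact with the boundary, the time reversal, and the duality argument for normality. We prove what we need of them. Apart from this, we use only the textbook facts listed in Section 2.

Section 2 fixes the notation and Section 3 recalls the duality argument. The existence theorems are stated in Section 4 and applied in Sections 5 and 6. Their proof is in Section 7, which does not depend on Sections 3, 5 and 6.

## 2. Notation and Preliminaries

Let $B$ be the closed unit ball of $\mathbb R^n$. For $x\in K$, the Clarke tangent cone $C_K(x)$ is a closed convex cone, equal to $\mathbb R^n$ if $x\in\operatorname{Int}K$. Its polar is the Clarke normal cone $N_K(x)$. As for any closed convex cone,

$$v\in\operatorname{Int}C_K(x)\iff\langle\xi,v\rangle<0\ \text{ for all }\xi\in N_K(x)\setminus\{0\}.\tag{2.1}$$

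By Rockafellar's characterization ([13], [14, Theorem 6.36]), $v\in\operatorname{Int}C_K(x)$ if and only if, for some $\varepsilon>0$,

$$y+hv'\in K\quad\text{whenever } y\in K,\ |y-x|\le\varepsilon,\ |v'-v|\le\varepsilon,\ 0\le h\le\varepsilon.\tag{2.2}$$

The oriented distance is $d(x):=\operatorname{dist}(x,K)-\operatorname{dist}(x,\mathbb R^n\setminus K)$, with $d:=0$ if $K=\mathbb R^n$. It is 1-Lipschitz, it vanishes on $\partial K$, and $K=\{d\le0\}$. The reachable gradient $\partial^*d(x)$ consists of the limits of $\nabla d(x_i)$ along sequences of differentiability points $x_i\to x$. Clarke's formula [5, Proposition 2.1.2 and Theorem 2.5.1] reads

$$d^0(x;v):=\limsup_{y\to x,\ h\to0+}\frac{d(y+hv)-d(y)}h=\max_{\xi\in\partial^*d(x)}\langle\xi,v\rangle.\tag{2.3}$$

For a viable pair $(\bar x,\bar u)$ we write

$$\Omega(t):=\operatorname{Int}C_K(\bar x(t)).$$

If $\bar x'(t)$ exists and belongs to $f(t,\bar x(t),U(t))$, let $\mathcal T(t)$ be the tangent cone to $\overline{co}\,f(t,\bar x(t),U(t))$ at $\bar x'(t)$. This is the cone described in the introduction. On the remaining null set of times put $\mathcal T(t):=\{0\}$.

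The map $\mathcal T$ is measurable. Indeed, $t\rightsquigarrow\overline{f(t,\bar x(t),U(t))}$ is measurable by the projection theorem, and closed convex hulls and tangent cones preserve measurability [1, Chapter 8]. We use this only through the measurable selection theorem: for compact $V\subset\mathbb R^n$, the set $\{s\mid\mathcal T(s)\cap V\ne\emptyset\}$ is measurable, and on it $\mathcal T(\cdot)\cap V$ has a measurable selection.

Let $A$ be an integrable $(n\times n)$-matrix valued map on $[0,1]$. A *solution* of

$$w'(t)\in A(t)w(t)+\mathcal T(t)\quad\text{a.e.}\tag{2.4}$$

is an absolutely continuous function satisfying this inclusion. Since each $\mathcal T(t)$ is a convex cone, sums and nonnegative multiples of solutions are solutions. We denote by $Y(t,s)$ the transition matrix of $w'=Aw$. It is continuous on $[0,1]^2$, and $Y(t,t)$ is the identity.

In the applications we take $K_1=Q_0\times Q_1$, with $Q_0,Q_1$ closed, and we use the notion of extremal from [10]. For $\lambda\in\{0,1\}$ set

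$$H_\lambda(t,x,q):=\sup_{u\in U(t)}\{\langle q,f(t,x,u)\rangle-\lambda L(t,x,u)\}.$$

**Definition 2.1.** A viable pair $(\bar x,\bar u)$ is *extremal* for a triple $(\lambda,p,\psi)\neq0$, where $\lambda\in\{0,1\}$ and $p$ is absolutely continuous, if the following hold with $q:=p+\psi$.

i) $\psi(0)=0$ and $\psi(t)=\int_{[0,t]}\nu\,d\mu$ for $t\in(0,1]$, where $\mu$ is a finite positive Borel measure, $\nu$ is Borel measurable, and $\nu(t)\in N_K(\bar x(t))\cap B$ $\mu$-a.e.

ii) $-p'=A^*q-\lambda\pi$ a.e., for some integrable maps $A$ and $\pi$.

iii) $p(0)\in\lambda\pi_0+N_{Q_0}(\bar x(0))$ and $-q(1)\in\lambda\pi_1+N_{Q_1}(\bar x(1))$, for some $\pi_0,\pi_1\in\mathbb R^n$.

iv) $\langle q(t),\bar x'(t)\rangle-\lambda L(t,\bar x(t),\bar u(t))=H_\lambda(t,\bar x(t),q(t))$ a.e.

## 3. Abnormal Multipliers and the Linear System

The following lemma is a form of [10, Lemma 3.1 and Proposition 3.2].

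**Lemma 3.1.** *Let $(\bar x,\bar u)$ be extremal for $(0,p,\psi)$, with $A$ as in Definition 2.1. Let $w$ solve (2.4) on $[0,1]$, with $w(t)\in C_K(\bar x(t))$ for all $t$ and $w(i)\in C_{Q_i}(\bar x(i))$ for $i=0,1$. Then $\nu=0$ $\mu$-a.e. on $\{t\mid w(t)\in\Omega(t)\}$. Moreover, $p(0)=0$ if $w(0)\in\operatorname{Int}C_{Q_0}(\bar x(0))$, and $q(1)=0$ if $w(1)\in\operatorname{Int}C_{Q_1}(\bar x(1))$.*

*Proof.* Integration by parts and the adjoint equation give

$$\langle p(0),w(0)\rangle+\langle-q(1),w(1)\rangle+\int_0^1\langle q,w'-Aw\rangle\,dt+\int_{[0,1]}\langle\nu,w\rangle\,d\mu=0.$$

By Definition 2.1, the first two terms and both integrands are nonpositive. Hence the first two terms vanish and $\langle\nu,w\rangle=0$ $\mu$-a.e. Now apply (2.1) to $K$, $Q_0$ and $Q_1$. ∎

## 4. Existence of Inward Pointing Trajectories

For a viable pair $(\bar x,\bar u)$ define

$$G^+:=\Big\{s\ \Big|\ \max_{\xi\in\partial^*d(\bar x(s))}\langle\xi,f(s,\bar x(s),\bar u(s))\rangle\ge0\Big\},$$

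$$G^-:=\Big\{s\ \Big|\ \min_{\xi\in\partial^*d(\bar x(s))}\langle\xi,f(s,\bar x(s),\bar u(s))\rangle\le0\Big\}.$$

The pair satisfies the *inward pointing condition* on an interval $I\subset[0,1]$ if there are $M,\rho>0$ such that every $\tau\in I$ with $\bar x(\tau)\in\partial K$ has a neighborhood in which, for a.e. $s\in G^+$,

$$\exists\,v\in\mathcal T(s)\cap MB:\qquad\max_{\xi\in\partial^*d(\bar x(\tau))}\langle\xi,v\rangle\le-\rho.\tag{4.1}$$

The *outward pointing condition* asks instead that, for a.e. $s\in G^-$ in such a neighborhood,

$$\exists\,v\in\mathcal T(s)\cap MB:\qquad\min_{\xi\in\partial^*d(\bar x(\tau))}\langle\xi,v\rangle\ge\rho.\tag{4.2}$$

These are conditions (4.1) and (4.2) of [10]. In the next two theorems, $A$ is any integrable matrix valued map.

**Theorem 4.1.** *Let a viable pair $(\bar x,\bar u)$ satisfy the inward pointing condition on $[0,\bar t]$, where $0<\bar t\le1$. For every $w_0\in\Omega(0)\cup\{0\}$ there is a solution $w$ of (2.4) on $[0,\bar t]$ such that*

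$$w(0)=w_0,\qquad w(t)\in\Omega(t)\quad\text{for all }t\in(0,\bar t].$$

**Theorem 4.2.** *Let a viable pair $(\bar x,\bar u)$ satisfy the outward pointing condition on $[\bar t,1]$, where $0\le\bar t<1$. For every $w_1\in\Omega(1)\cup\{0\}$ there is a solution $w$ of (2.4) on $[\bar t,1]$ such that*

$$w(1)=w_1,\qquad w(t)\in\Omega(t)\quad\text{for all }t\in[\bar t,1).$$

**Remark 4.3.** The cases $w_i\in\Omega(i)$ give Theorem 4.1 of [10], and the cases $w_i=0$ give Theorem 4.2 of [10]. Those theorems also assume that $\operatorname{Int}C_K(x)\ne\emptyset$ for every $x\in\partial K$, which we do not need.

## 5. Conditions for Normality

**Theorem 5.1.** *Let $K_1=Q_0\times Q_1$ and let $(\bar x,\bar u)$ be extremal for $(\lambda,p,\psi)$. Then $\lambda=1$ in each of the following situations.*

i) *The inward pointing condition holds on $[0,1]$, $\Omega(1)\subset C_{Q_1}(\bar x(1))$, and*

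$$\Omega(0)\cap C_{Q_0}(\bar x(0))\ne\emptyset\quad\text{or}\quad\lambda+\sup_{t\in(0,1]}|q(t)|\ne0.$$

ii) *The outward pointing condition holds on $[0,1]$, $\Omega(0)\subset C_{Q_0}(\bar x(0))$, and*

$$\Omega(1)\cap C_{Q_1}(\bar x(1))\ne\emptyset\quad\text{or}\quad\lambda+\sup_{t\in(0,1)}|q(t)|\ne0.$$

*Proof.* Suppose that $\lambda=0$.

i) Apply Theorem 4.1 with $w_0\in\Omega(0)\cap C_{Q_0}(\bar x(0))$ if this set is nonempty, and with $w_0=0$ otherwise. Since $\Omega(1)$ is open, $w(1)\in\operatorname{Int}C_{Q_1}(\bar x(1))$. By Lemma 3.1, $q(1)=0$ and $\psi$ is constant on $(0,1]$. Thus $q'=-A^*q$ on $(0,1]$, and $q$ vanishes there. This excludes the second alternative. Under the first one, Lemma 3.1 also gives $\psi\equiv0$. Then $p\equiv0$, contradicting $(\lambda,p,\psi)\ne0$.

ii) Apply Theorem 4.2, choosing $w_1$ in the same way. Lemma 3.1 gives $p(0)=0$ and $\psi=0$ on $[0,1)$, so $p\equiv0$. This excludes the second alternative. Under the first one we also get $\psi(1)=0$, and the triple is zero. ∎

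**Remark 5.2.** The inclusion $\Omega(1)\subset C_{Q_1}(\bar x(1))$ is automatic for a free final point. Theorem 5.1 covers the end point configurations of [10, Theorems 5.4–5.7].

In ii) the supremum must omit $t=1$, so the non-degeneracy assumption in the backward statements of [10] has to be read in this time reversed sense. To see this, let $Q_1=\{x_1\}$ and $0\ne\xi\in N_K(x_1)\cap B$. Then $\lambda=0$, $p=0$, $\mu=\delta_1$ and $\nu(1)=\xi$ satisfy Definition 2.1 for every viable pair, and $q(1)\neq0$.

## 6. Absence of the Lavrentieff Phenomenon

The passage from normality to regularity is the argument of Frankowska and Marchini [9]; compare [10, Corollary 6.3].

**Corollary 6.1.** *Let $K_1=Q_0\times\mathbb R^n$. Assume that $H_1$ is locally bounded from below and that $L\ge\phi(|f|)$, where $\phi(r)/r\to+\infty$ as $r\to+\infty$. Let $(\bar x,\bar u)$ be an extremal satisfying the inward pointing condition on $[0,1]$, with $\Omega(0)\cap C_{Q_0}(\bar x(0))\ne\emptyset$. Then $\bar x$ is Lipschitz. In particular, if this pair is optimal, restricting (1.3) to Lipschitz trajectories does not change the infimum.*

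*Proof.* Theorem 5.1 gives $\lambda=1$. Since $\bar x$ and $q$ are bounded, there is $c>0$ such that, for a.e. $t$,

$$\phi(|\bar x'(t)|)\le L(t,\bar x(t),\bar u(t))=\langle q(t),\bar x'(t)\rangle-H_1(t,\bar x(t),q(t))\le c|\bar x'(t)|+c.$$

The growth of $\phi$ forces $\bar x'$ to be essentially bounded. ∎

In [10, Theorem 6.5], the existence of an optimal pair and its extremality are obtained from classical theorems under further hypotheses. We do not revisit those two steps. The remaining applications in [10] use the existence of inward pointing trajectories only through the statements proved here.

## 7. Proof of the Existence Theorems

Fix a viable pair $(\bar x,\bar u)$. We say that a function $w$ is *inward* on a set of times if $w(t)\in\Omega(t)$ at each of them. Part iii) of the first lemma corresponds to [10, Lemma 7.2].

**Lemma 7.1.**

i) *The graph $\{(t,v)\mid v\in\Omega(t)\}$ is open in $[0,1]\times\mathbb R^n$.*

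ii) *If $d^0(\bar x(t);v)<0$, then $v\in\Omega(t)$.*

iii) *If $0\le a<t\le1$ and $\bar x(t)\in\partial K$, then $G^+\cap[a,t]$ is not a null set.*

*Proof.* i) If (2.2) holds at $(x,v)$, it holds with $\varepsilon/2$ at all nearby points of $K\times\mathbb R^n$. The claim follows from the continuity of $\bar x$.

ii) For some $\varepsilon>0$ we have $d(y+hv)\le d(y)-\varepsilon h$ whenever $|y-\bar x(t)|\le\varepsilon$ and $0\le h\le\varepsilon$. If also $y\in K$ and $|v'-v|\le\varepsilon$, then $d(y+hv')\le d(y)\le0$, because $d$ is 1-Lipschitz. This is (2.2).

iii) The function $g:=d\circ\bar x$ is absolutely continuous and, for a.e. $s$,

$$g'(s)=\lim_{h\to0+}\frac{d(\bar x(s)+h\bar x'(s))-d(\bar x(s))}{h}\le d^0(\bar x(s);\bar x'(s)).$$

By (2.3), $g'<0$ a.e. outside $G^+$. If $G^+\cap[a,t]$ were null, we would get $0=g(t)<g(a)\le0$. ∎

Assume now the inward pointing condition on $I:=[0,\bar t]$.

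**Lemma 7.2.** *Every $\tau\in I$ lies in a relatively open subinterval $J$ of $I$ with the following property. For each $a\in J$, some solution $z_a$ of (2.4) on $I$ vanishes on $[0,a]$ and is inward on $J\cap(a,\bar t]$.*

*Proof.* If $\bar x(\tau)\in\operatorname{Int}K$, choose $J$ with $\bar x(J)\subset\operatorname{Int}K$ and take $z_a:=0$.

Let $\bar x(\tau)\in\partial K$. The set

$$V:=\{v\in MB\mid d^0(\bar x(\tau);v)\le-\rho\}$$

is compact, and it lies in $\Omega(\tau)$ by Lemma 7.1 ii). The continuous map $(t,s,v)\mapsto(t,Y(t,s)v)$ therefore sends the compact set $\{\tau\}\times\{\tau\}\times V$ into the open graph of $\Omega$. Hence, for a small enough interval $J$ around $\tau$,

$$Y(t,s)V\subset\Omega(t)\quad\text{for all }s,t\in J.\tag{7.1}$$

After shrinking $J$, condition (4.1) says that $E:=\{s\in J\mid\mathcal T(s)\cap V\ne\emptyset\}$ contains almost all of $G^+\cap J$. Choose a measurable selection $v(s)\in\mathcal T(s)\cap V$ on $E$ and set

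$$z_a(t):=\int_{\{s\in E\,\mid\, a\le s\le t\}}Y(t,s)v(s)\,ds,\qquad t\in I.$$

This function vanishes on $[0,a]$. It solves (2.4), because $z_a'-Az_a$ equals $v$ a.e. on $E\cap[a,\bar t]$ and $0$ a.e. elsewhere.

Let $t\in J$ with $t>a$. If $\bar x(t)\in\operatorname{Int}K$, then $\Omega(t)=\mathbb R^n$ and there is nothing to check. Otherwise the domain of integration has positive measure, by Lemma 7.1 iii), and the integrand takes its values in $\Omega(t)$, by (7.1). So $z_a(t)\in\Omega(t)$ by (2.1). ∎

*Proof of Theorem 4.1.* Let $S$ be the set of $c\in(0,\bar t]$ for which some solution $w$ of (2.4) on $I$, with $w(0)=w_0$, is inward on $(0,c]$. We must show that $\bar t\in S$.

The set $S$ is nonempty. If $w_0\in\Omega(0)$, take $w(t)=Y(t,0)w_0$ and use Lemma 7.1 i). If $w_0=0$, take the solution $z_0$ given by Lemma 7.2 at $\tau=0$.

Let $\tau:=\sup S>0$, and let $J$ be the interval of Lemma 7.2 for this $\tau$. Since $(0,\tau)\subset S$, we can choose $a<c$ in $J\cap S$. Let $w$ be a solution corresponding to $c$, and fix any $b\in J$ with $b\ge c$. For every $R>0$, the function $w+Rz_a$ is a solution starting at $w_0$. We check that it is inward on $(0,b]$ when $R$ is large.

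- On $(0,a]$ it coincides with $w$.
- On $(a,c]$ both $w$ and $z_a$ are inward, hence so is $w+Rz_a$, by (2.1).
- Over $[c,b]$ the graph of $z_a$ is a compact subset of the open graph of $\Omega$. Since $w$ is bounded, $z_a+w/R$ is inward on $[c,b]$ for large $R$. So is its positive multiple $w+Rz_a$.

Thus $J\cap[c,\bar t]\subset S$. As $J$ is a neighborhood of $\tau=\sup S$ in $I$, this forces $\tau=\bar t$ and $\bar t\in S$. ∎

*Proof of Theorem 4.2.* The end point constraint was not used above. Replace the data by

$$-f(1-t,x,u),\quad U(1-t),\quad \bar x(1-t),\quad \bar u(1-t),\quad -A(1-t).$$

The new cone at time $t$ is $-\mathcal T(1-t)$, and the new set $G^+$ is $\{1-s\mid s\in G^-\}$. Changing $v$ into $-v$ turns (4.2) on $[\bar t,1]$ into (4.1) on $[0,1-\bar t]$. Let $\tilde w$ be given by Theorem 4.1 for the new data, with $\tilde w(0)=w_1$. Then $w(t):=\tilde w(1-t)$ has the required properties. ∎
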